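# Minimax Rates for Learning a Denoiser with and without Clean Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian denoiser can be trained on noisy observations alone. We determine how much is lost, in the worst case, by doing so. A learner receives $N$ samples in $\mathbb R^d$ and must compete with the best of $M$ given denoisers. Nothing is assumed about the signal distribution, and the denoisers need only be measurable. For $N\ge\log_2^2M$ and $d\ge\log^3(eN)$, we prove that the minimax excess risk is of order $\sqrt d\,\log^{3/2}(eN)\log M/N$ with noisy samples and $\sqrt{d\log(eN)}\,\log M/N$ with clean samples. Clean data are therefore worth exactly one logarithmic factor. The upper bounds hold for all $d$, $M$ and $N$, and they give oracle inequalities with leading constant one for score estimation. They follow from a new inequality between mutual information and the reduction in mean square error due to side information. The lower bounds combine Poisson constellations with extremal polynomials.

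## I. Introduction

A denoiser estimates a signal $X\in\mathbb R^d$ from $Y=X+Z$, where $Z$ is Gaussian noise. Learned denoisers are used throughout imaging, and they supply the score estimates in diffusion models. They are usually trained on pairs $(X_i,Y_i)$, but in microscopy, astronomy and medical imaging the clean signals are often unavailable. Stein's unbiased risk estimate (SURE) [1], which in this setting is equivalent to score matching [2], allows training on the $Y_i$ alone [3], [4]. The resulting self-supervised methods are surveyed in [5].

With unlimited data, the two kinds of training have the same objective. With finite data they differ, and it is natural to ask how many noisy samples replace a clean one [6], [7]. We study this question in the agnostic model, where the learner competes with a given class that need not contain the optimal denoiser. To our knowledge, the minimax rate was not known for either kind of data. It was also not known whether noisy samples allow a rate near $1/N$ for arbitrary classes.

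### A. Existing Guarantees for Learned Denoisers

Guarantees for noisy training data fall into two groups. The first analyzes SURE or score matching directly. Sharp oracle inequalities are known for affine estimators [8]. Bellec and Zhang [9] treat Lipschitz estimators, with a remainder polynomial in $M$. Ghosh et al. [10] obtain fast rates for well-specified normal means problems and slower rates under misspecification. Yakovlev et al. [11] obtain fast rates for smooth score classes under a structural assumption on the data. The SURE objective contains the divergence of the denoiser, so these analyses need control of its derivatives.

The second group consists of empirical Bayes methods, which estimate the density of $Y$ and then differentiate. Jiang and Zhang [12] bound the denoising regret by a squared Hellinger distance times logarithms. Saha and Guntuboyina [13] extend this to several dimensions, and Polyanskiy and Wu [14] prove lower bounds. These results compete with the optimal denoiser and require the density of $Y$ to be learnable.

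With clean data, standard aggregation gives excess risk of order $B^2\log M/N$ when the errors are bounded in norm by $B$ [15]. For unit noise the natural scale is $B^2\asymp d$. Gupta et al. [16] remove boundedness for finite classes containing an accurate score. Their sample size is linear in $d$, and their error is a quantile instead of a mean square. They also show that selecting a member of the class can fail in mean square.

The two kinds of data have been compared for linear subspace denoising [6] and for learning Gaussian mixtures [7].

### B. Our Contributions

Let $L=\log(eN)$. For $N\ge\log_2^2M$ and $d\ge L^3$, we show that the minimax excess risks satisfy

$$
\mathcal E_{\rm clean}\asymp\frac{\sqrt d\,L^{1/2}\log M}{N},\qquad
\mathcal E_{\rm noisy}\asymp\frac{\sqrt d\,L^{3/2}\log M}{N}.
$$

Thus noisy samples give a fast rate without smoothness, boundedness, moment or realizability assumptions. The dependence on the dimension is $\sqrt d$, which improves on the linear dependence of the supervised bounds above. The learners are improper, and their existence comes from a minimax argument. We make no claim of computational efficiency.

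Several ingredients are classical. Our information inequality starts from a form of the I-MMSE relation [17], and it serves the same purpose as the regret–Hellinger bound of [12]. We use the chain rule for information as in Yang and Barron [18]. The lower bounds draw on Poisson codebooks [19] and on the $\sqrt d$ dispersion of infinite constellations [20].

### C. Organization

Section II collects background, and Section III defines the problem and the learner. Sections IV and V give the upper and lower bounds. Section VI discusses what remains open. The longer proofs are in the appendices.

## II. Background and Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm of a vector and for the total mass of a finite measure, and $\mu(h)=\int h\,d\mu$. The density of $\mathcal N(0,t\mathbf I_d)$ is $\varphi_t$, with $\varphi=\varphi_1$. The $\chi^2_d$ density is $\psi$. For finite measures, $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. Mutual information is in nats. The positive constants $c,C$ are universal and may change from line to line, and $\asymp$ means equality up to such constants.

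### B. Denoising and Scores

Let $X\sim P$, let $Z\sim\mathcal N(0,\mathbf I_d)$ be independent of $X$, and let $Y=X+Z$. Noise of variance $\sigma^2$ reduces to this case by scaling, which multiplies all risks by $\sigma^2$. The risk of $f:\mathbb R^d\to\mathbb R^d$ is $R_P(f)=\mathbb E|f(Y)-X|^2$.

The density of $Y$ is $p=P*\varphi$, and Tweedie's formula [21] states that $\mathbb E[Z\mid Y]=-\nabla\log p(Y)$. Hence the optimal denoiser is $f_P(y)=y+\nabla\log p(y)$, and

$$
R_P(f)=R_P(f_P)+\int|f-f_P|^2\,p,\qquad R_P(f_P)\le d. \tag{1}
$$

No moment of $P$ is needed for these statements.

### C. Standard Facts

**(F1)** The function $H^2$ is homogeneous of degree one and subadditive in the pair $(\mu,\nu)$, and $(\sqrt{|\mu|}-\sqrt{|\nu|})^2\le H^2(\mu,\nu)$. For probability measures, $\mathrm{TV}\le H$, $H^2\le\mathrm{KL}$, and $H^2(\mu^{\otimes N},\nu^{\otimes N})\le NH^2(\mu,\nu)$ [22]. By Cauchy–Schwarz,

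$$
|\mu(h)-\nu(h)|^2\le2H^2(\mu,\nu)\,(\mu+\nu)(h^2). \tag{2}
$$

**(F2)** The variable $W=|Z|^2-d$ satisfies $\mathbb EW^2=2d$, $\mathbb EW^4\le Cd^2$, and $\mathbb P(|W|>2\sqrt{dx}+2x)\le2e^{-x}$ [23].

**(F3)** A real polynomial $T$ of degree at most $k$ satisfies Markov's inequality, $\max_{[0,1]}|T'|\le2k^2\max_{[0,1]}|T|$ [24].

**(F4)** For $d\ge3$, we have $(\log\psi)'(x)=-(x-d+2)/(2x)$ and $\max\psi\le e\psi(d)$. Stirling's formula gives $c/\sqrt d\le\psi(d)\le1/\sqrt{4\pi d}$.

**(F5)** For a Poisson process $\Pi$ of intensity $\lambda$, the sum $\sum_{z\in\Pi}\kappa(z)$ has mean $\lambda\int\kappa$ and variance $\lambda\int\kappa^2$. The restrictions of $\Pi$ to disjoint sets are independent.

## III. Problem Formulation and Proposed Learner

Let $(X_i,Z_i)$ be i.i.d. copies of $(X,Z)$, and let $Y_i=X_i+Z_i$. A *noisy* learner sees $Y_1,\dots,Y_N$. A *clean* learner sees the pairs $(X_i,Y_i)$. Each returns a denoiser $\hat f$, jointly measurable in the data and the input. For $M\ge2$ and $\star\in\{\text{noisy},\text{clean}\}$, define

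$$
\mathcal E_\star(d,M,N)=\sup_{f_1,\dots,f_M}\ \inf_{\hat f}\ \sup_{P\in\mathcal P}\Big[\mathbb E R_P(\hat f)-\min_jR_P(f_j)\Big].
$$

The $f_j$ are arbitrary measurable maps. The set $\mathcal P$ consists of all probability measures for which $b(P)=\min_jR_P(f_j)$ is finite.

Our learner uses $V_i=X_i+\sqrt s\,Z_i$. In the noisy case we take $s=1$. In the clean case we take $s=1/2$, so that $V_i$ can be computed from $(X_i,Y_i)$.

Suppose first that $P$ is drawn from a finitely supported prior $w$ on $\mathcal P$. Let $J=J(P)$ be the index of a best candidate. By the chain rule, the $N+1$ numbers $I(J;V_{i+1}\mid V_1,\dots,V_i)$, $0\le i\le N$, sum to at most $\log M$. Fix an index $i$ with

$$
I(J;V_{i+1}\mid V_1,\dots,V_i)\le\frac{\log M}{N}, \tag{3}
$$

and set

$$
\hat f_w(y)=y-\mathbb E[Z\mid Y=y,V_1,\dots,V_i]. \tag{4}
$$

Only the entropy of $J$ enters (3). The distribution $P$ itself may be impossible to learn from $N$ samples. The following lemma removes the prior.

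**Lemma 1.** *Suppose that $\mathbb E_{P\sim w}[\mathbb ER_P(\hat f_w)-b(P)]\le\rho$ for every finitely supported $w$. Then some learner $\hat f$ based on $V_1,\dots,V_N$ satisfies $\mathbb ER_P(\hat f)\le b(P)+\rho$ for all $P\in\mathcal P$.*

*Proof.* See Appendix A. ∎

## IV. Upper Bounds

### A. An Information Inequality

Let $(J,X)$ have any joint law on $\{1,\dots,M\}\times\mathbb R^d$, with $Z$ independent of both. Revealing $J$ lowers the minimum mean square error by

$$
D=\mathbb E\big|\mathbb E[Z\mid Y,J]-\mathbb E[Z\mid Y]\big|^2 .
$$

**Theorem 1.** *For $L\ge1$, let $A=8(\sqrt{dL}+L)$. Then*

$$
D\le CA\,\big(I(J;X)+e^{-L}\log M\big), \tag{5}
$$

$$
D\le CAL\,\big(I(J;Y)+e^{-L}\log M\big). \tag{6}
$$

*Proof sketch.* Up to a tail term, $D$ is $-2F'(1)$, where $F(t)$ measures the dependence between $J$ and $X+\sqrt tZ$ through a fixed test function. A bound on $I(J;X)$ controls this derivative directly. A bound on $I(J;Y)$ controls $F$ only for $t\ge1$. However, $F$ is analytic and is well approximated by a polynomial of degree $O(L)$, so Markov's inequality bounds its derivative at the endpoint. The full proof is in Appendix A. ∎

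### B. Excess Risk Bounds

From now on $L=\log(eN)$.

**Theorem 2.** *For all $d,N\ge1$ and $M\ge2$,*

$$
\mathcal E_{\rm clean}\le C(\sqrt{dL}+L)\frac{\log M}N,\qquad
\mathcal E_{\rm noisy}\le CL(\sqrt{dL}+L)\frac{\log M}N .
$$

*Proof.* Fix $w$, and let $\mathcal V=(V_1,\dots,V_i)$ with $i$ as in (3). Since $Y-f_J(Y)$ is a function of $(Y,J)$,

$$
\mathbb E\,b(P)=\mathbb E|Z-(Y-f_J(Y))|^2\ge\mathbb E\big|Z-\mathbb E[Z\mid Y,J,\mathcal V]\big|^2 .
$$

The average risk of (4) is $\mathbb E|Z-\mathbb E[Z\mid Y,\mathcal V]|^2$. By orthogonality, its average excess risk is at most $\mathbb ED_{\mathcal V}$, where $D_{\mathcal V}$ is the value of $D$ for the conditional law of $(J,X)$ given $\mathcal V$.

In the noisy case, $(J,\mathcal V,Y)$ has the law of $(J,\mathcal V,V_{i+1})$. Apply (6) conditionally, average over $\mathcal V$, and use (3) and $e^{-L}\le1/N$.

In the clean case, write $Z=(Z'+Z'')/\sqrt2$ with $Z',Z''$ independent standard Gaussians, and let $V=X+Z'/\sqrt2$. Then $(J,\mathcal V,V)$ has the law of $(J,\mathcal V,V_{i+1})$, and $\sqrt2\,Y=\sqrt2\,V+Z''$. By Tweedie's formula, $D$ is a mean squared difference of scores. Its value for the pair $(J,\sqrt2V)$ is therefore $D_{\mathcal V}/2$. Apply (5) to this pair and use (3).

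Lemma 1 completes the proof in both cases. ∎

**Corollary 1.** *Let $s_1,\dots,s_M$ be measurable vector fields and let $\sigma>0$. There is an estimator $\hat s$ such that, for every $P$, given $N$ samples from $p=P*\varphi_{\sigma^2}$,*

$$
\mathbb E\|\hat s-\nabla\log p\|^2_{L^2(p)}\le\min_j\|s_j-\nabla\log p\|^2_{L^2(p)}+\frac{CL(\sqrt{dL}+L)\log M}{\sigma^2N}.
$$

*Given samples from $P$ instead, the remainder can be divided by $L$.*

*Proof.* Rescale to $\sigma=1$, take $f_j(y)=y+s_j(y)$, and use (1). Given samples from $P$, simulate the noise and average the output over it, which does not increase the risk. ∎

**Remark 1.** A network with $k$ weights of $\beta$ bits each has $\log M\le k\beta$. Theorem 2 then gives excess risk $\tilde O(k\beta\sqrt d/N)$ from noisy data, for any architecture and activation function.

**Remark 2.** The clean learner never uses $X_i$ itself. Training data with half the noise variance of the test data already attain the clean upper bound.

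## V. Lower Bounds

Throughout this section,

$$
K=\lfloor\log_2M\rfloor\le N,\qquad n=N/K,\qquad \ell=\log(en).
$$

### A. Reduction to Poisson Constellations

For positive differentiable functions $q_0,q_1$, let

$$
\Gamma(q_0,q_1)=\frac{q_0q_1}{q_0+q_1}\,|\nabla\log q_0-\nabla\log q_1|^2 .
$$

For nonzero finite measures $Q_0,Q_1$, put $q_b=Q_b*\varphi$ and $\Delta(Q_0,Q_1)=\int\Gamma(q_0,q_1)$. Also put $H^2_{\rm clean}(Q_0,Q_1)=H^2(Q_0,Q_1)$ and $H^2_{\rm noisy}(Q_0,Q_1)=H^2(q_0,q_1)$. All three quantities are homogeneous of degree one. The first lemma is a version of Assouad's method [22].

**Lemma 2.** *If $|Q_0|,|Q_1|\le1/2$ and $H_\star^2(Q_0,Q_1)\le1/(4n)$, then $\mathcal E_\star\ge\Delta(Q_0,Q_1)/8$.*

We construct $Q_b$ by placing a copy of a measure $\alpha_b$ at each point of a Poisson process $\Pi$ of intensity $\lambda$, and adding a uniform background. For $|\alpha_b|\le2$ and $\beta_b\in(0,3]$, define

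$$
\kappa_b=\alpha_b*\varphi,\qquad S_b(y)=\lambda\beta_b+\sum_{z\in\Pi}\kappa_b(y-z).
$$

Below, $S_b$, $\nabla S_b$ and $\Gamma(S_0,S_1)$ are always evaluated at $y=0$.

**Lemma 3.** *Suppose that $\mathbb E\,\Gamma(S_0,S_1)\ge\lambda\Delta_0$. In the noisy case, suppose that $\mathbb E(\sqrt{S_0}-\sqrt{S_1})^2\le\lambda h_0$. In the clean case, suppose that $\alpha_0=\alpha_1$ and $(\sqrt{\beta_0}-\sqrt{\beta_1})^2\le h_0$. Then*

$$
\mathcal E_\star\ge\frac{c\,\Delta_0}{1+nh_0}.
$$

The value of $\Gamma$ is large when a single point of $\Pi$, at distance about $\sqrt d$, contributes about as much density as the background. The next lemma describes this event and controls the remaining points.

**Lemma 4.** *Let $d\ge3$ and $u\in[d,2d]$. Let $\theta$ be the value of $\varphi$ on the sphere $|z|^2=u$, and let $B=\{|z|^2\le u+2\}$. Suppose that $\tau=\lambda\psi(u)/\theta\le1$.*

*(a) Let $\Omega$ be the event that $\Pi\cap B$ is a single point $z_*$ and $|z_*|^2>u$. Then $\mathbb P(\Omega)\ge c\tau$.*

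*(b) Let $\kappa$ be smooth and radial, and suppose that for $|z|^2>u$,*

$$
\max\{|\kappa(z)|,\ |\nabla\kappa(z)|/|z|\}\le a\,\varphi(z)\,e^{(|z|^2-u)/8}. \tag{7}
$$

*Then*

$$
\operatorname{Var}\sum_{z\in\Pi\setminus B}\kappa(z)\le Ca^2\theta^2\tau,\qquad
\mathbb E\Big|\sum_{z\in\Pi\setminus B}\nabla\kappa(z)\Big|^2\le Ca^2\theta^2\tau d .
$$

Lemmas 2–4 are proved in Appendix B.

### B. Minimax Rates

**Theorem 3.** *For all $d\ge1$, $M\ge2$ and $N\ge K$,*

$$
\mathcal E_{\rm clean}\ge c\min\{d,\sqrt{d\ell}\}\frac{\log M}N,\qquad
\mathcal E_{\rm noisy}\ge c\min\{d,\sqrt d\,\ell^{3/2}\}\frac{\log M}N .
$$

*Proof.* Note that $1/n\asymp\log M/N$. Lemma 2 with $Q_0=\delta_0/(8n)$ and $Q_1=\delta_{e_1}/(8n)$ gives $\mathcal E_\star\ge c/n$. We may therefore assume that $d$ exceeds a large universal constant.

**Clean data.** The two hypotheses will differ only in a faint background. For a small constant $c_0\le1$, let

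$$
m=\min\{\ell,c_0d\}\ge1,\qquad u=d+\sqrt{dm},\qquad \varepsilon=4\psi(u)\sqrt{d/m}.
$$

By (F4), $(\log\psi)'\le-\frac14\sqrt{m/d}$ on $[u,\infty)$, so $\int_u^\infty\psi\le\varepsilon$. Also by (F4), $\psi(d)e^{-m/4-1}\le\psi(u)\le\psi(d)$. It follows that $\varepsilon\le3/2$ and $\varepsilon\ge ce^{-m}\ge c/n$.

Take

$$
\alpha_0=\alpha_1=\delta_0,\qquad\beta_0=\varepsilon,\qquad\beta_1=2\varepsilon,\qquad\lambda=\theta/\varepsilon .
$$

Then $\tau=\frac14\sqrt{m/d}$, $S_0=\theta+\sum_{z\in\Pi}\varphi(z)$, and $S_1=S_0+\theta$. Hence

$$
\Gamma(S_0,S_1)=\frac{\theta^2|\nabla S_0|^2}{S_0S_1(S_0+S_1)}.
$$

The sum of $\varphi$ over $\Pi\setminus B$ has mean at most $\lambda\varepsilon=\theta$. Apply Lemma 4(b) with $a=1$. If $c_0$ is small enough, then with probability at least $1/2$ this sum is at most $4\theta$ and the corresponding sum of gradients has norm at most $\theta\sqrt d/(2e)$. This event is independent of $\Omega$.

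On $\Omega$, the point $z_*$ contributes at most $\theta$ to $S_0$, and it contributes a vector of norm at least $\theta\sqrt d/e$ to $\nabla S_0$. When both events occur, $\Gamma\ge c\theta d$. Therefore

$$
\mathbb E\,\Gamma\ge c\tau\theta d\ge c\lambda\varepsilon\sqrt{dm}.
$$

Lemma 3 with $h_0=\varepsilon$, together with $n\varepsilon\ge c$, gives $\mathcal E_{\rm clean}\ge c\sqrt{dm}/n$.

**Noisy data.** The two hypotheses will now differ in the radial profile around each point. The difference is small at radii where the point stands out from the background. It grows at larger radii, where the background hides it.

*Step 1: the profile.* Let

$$
m=\big\lfloor\min\{\lceil\ell/12\rceil,\ d^{1/3}/4\}\big\rfloor\ge1,\qquad\gamma=(dm)^{-1/2},\qquad a=e^{-5m}.
$$

Then $\gamma m^2\le1/8$. Let $\mathsf P_i$ be the Legendre polynomial of degree $i$ shifted to $[0,1]$. Its roots lie in $(0,1)$, its leading coefficient is $\binom{2i}{i}$, and

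$$
\mathsf P_i(1)=1,\qquad\mathsf P_i'(1)=i(i+1),\qquad\int_0^1\mathsf P_i\mathsf P_j=\frac{\mathbf 1\{i=j\}}{2i+1}.
$$

In particular, the absolute values of its coefficients sum to at most $8^i$. Define

$$
\Psi=m^{-2}\sum_{i<m}(2i+1)\mathsf P_i,\qquad\omega(x)=a\,\zeta\,\Psi(\zeta)\quad\text{with }\zeta=e^{\gamma(x-d)}.
$$

Since $\Psi(1)=1$ and $\int_0^1\Psi^2=m^{-2}$, we have

$$
\omega(d)=a,\qquad\int_{-\infty}^d\omega^2\,dx\le\frac{a^2}{\gamma m^2}=\frac{a^2\sqrt d}{m^{3/2}}. \tag{8}
$$

For $\zeta\ge1$, each $\mathsf P_i(\zeta)$ is positive. Moreover, $\zeta\mathsf P_i'(\zeta)/\mathsf P_i(\zeta)$ is the sum of $\zeta/(\zeta-\zeta_r)$ over the roots $\zeta_r$. This is nonnegative and nonincreasing in $\zeta$, so it is at most $i(i+1)$. Consequently,

$$
0\le\omega'(x)/\omega(x)\le\gamma m^2\le1/8\qquad(x\ge d). \tag{9}
$$

*Step 2: the measures.* Expand $\omega(x)=\sum_{i=1}^ma_ie^{i\gamma(x-d)}$, where $\sum_i|a_i|\le8^ma$. With $t_i=(1-2i\gamma)^{-1}>1$, we have

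$$
\varphi(z)e^{i\gamma(|z|^2-d)}=w_i\varphi_{t_i}(z),\qquad w_i=e^{-i\gamma d}(1-2i\gamma)^{-d/2}\le e^{2di^2\gamma^2}\le e^{2m}.
$$

Thus both $\sum_i|a_i|$ and $\sum_i|a_i|w_i$ are at most $1$. Using the positive and negative parts of the coefficients, set

$$
\alpha_1=\delta_0+\sum_i(a_i)_+w_i\,\mathcal N(0,(t_i-1)\mathbf I_d),\qquad
\alpha_0=\delta_0+\sum_i(a_i)_-w_i\,\mathcal N(0,(t_i-1)\mathbf I_d).
$$

Then $|\alpha_b|\le2$. The difference $\kappa=\kappa_1-\kappa_0$ equals $\varphi(z)\omega(|z|^2)$, and $\int|\kappa|\le1$. Take

$$
u=d,\qquad\lambda=\theta,\qquad\beta_0=2,\qquad\beta_1=2-\int_{B^c}\kappa\in[1,3].
$$

This gives $\tau=\psi(d)\asymp d^{-1/2}$.

For $|z|^2>d$, the bounds (9) and $i\gamma\le1/8$ give

$$
\nabla\kappa(z)=-\rho(z)\kappa(z)z,\qquad\nabla\kappa_0(z)=-\rho_0(z)\kappa_0(z)z,\qquad\rho,\rho_0\in[3/4,1].
$$

They also show that $\kappa$ satisfies (7) with constant $a$, and that $\kappa_0$ satisfies (7) with constant $2$. By the choice of $\beta_1$,

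$$
U:=S_1-S_0=\sum_{z\in\Pi\cap B}\kappa(z)+U',
$$

where $U'$ is the centered sum of $\kappa$ over $\Pi\setminus B$.

*Step 3: the Hellinger distance.* We have $S_0\ge2\theta$ and $S_0\ge\sum_{z\in\Pi}\varphi(z)$. By Cauchy–Schwarz,

$$
(\sqrt{S_0}-\sqrt{S_1})^2\le\frac{U^2}{S_0}\le2\sum_{z\in\Pi\cap B}\varphi(z)\,\omega(|z|^2)^2+\frac{U'^2}{\theta}.
$$

By (F5) and Lemma 4(b), the expectation is at most $2\lambda\int_0^{d+2}\psi\omega^2+Ca^2\theta\tau$. By (F4), (8), (9) and $m^3\le d$, this is at most $\lambda h_0$ with

$$
h_0=Ca^2m^{-3/2}.
$$

*Step 4: the score difference.* Let $G$ and $G_0$ be the contributions of $\Pi\setminus B$ to $\nabla U$ and $\nabla S_0$. By Lemma 4(b) and (F5), with probability at least $1/2$ and independently of $\Omega$,

$$
|U'|\le Ca\theta\sqrt\tau,\quad|G|\le Ca\theta\sqrt{\tau d},\quad|G_0|\le C\theta\sqrt{\tau d},\quad\sum_{z\in\Pi\setminus B}\kappa_0(z)\le C\theta .
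$$

Suppose that $\Omega$ also occurs. Then $a\theta/e\le\kappa(z_*)\le a\theta$ and $\kappa_0(z_*)\le2\theta$. It follows that $S_0,S_1\in[\theta,C\theta]$. Since $S_0\ge2\theta+\kappa_0(z_*)$, we also have $\kappa_0(z_*)/S_0\le1/2$. Now

$$
\begin{aligned}
S_1(\nabla\log S_1-\nabla\log S_0)&=\nabla U-U\,\frac{\nabla S_0}{S_0}\\
&=\kappa(z_*)\Big(\rho(z_*)-\rho_0(z_*)\frac{\kappa_0(z_*)}{S_0}\Big)z_*+G-\kappa(z_*)\frac{G_0}{S_0}-U'\,\frac{\nabla S_0}{S_0}.
\end{aligned}
$$

The first term has norm at least $a\theta\sqrt d/(4e)$. The other three have total norm at most $Ca\theta\sqrt{\tau d}$, which is less than half of that for large $d$. So $\Gamma\ge c\theta a^2d$ on an event of probability at least $c\tau$, and

$$
\mathbb E\,\Gamma\ge c\lambda a^2\sqrt d .
$$

Finally, $m\le\ell/12+1$ implies $na^2m^{-3/2}\ge ne^{-12m}\ge c$. Lemma 3 yields

$$
\mathcal E_{\rm noisy}\ge\frac{ca^2\sqrt d}{1+Cna^2m^{-3/2}}\ge\frac{c\sqrt d\,m^{3/2}}n .
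$$

Since $m\asymp\min\{\ell,d^{1/3}\}$, the proof is complete. ∎

Combining the two sides gives the rates announced in the introduction.

**Theorem 4.** *If $M\ge2$, $N\ge\log_2^2M$ and $d\ge\log^3(eN)$, then*

$$
\mathcal E_{\rm clean}\asymp\frac{\sqrt{d\log(eN)}\,\log M}N,\qquad
\mathcal E_{\rm noisy}\asymp\log(eN)\,\mathcal E_{\rm clean}.
$$

*Proof.* Here $\sqrt N\le n\le N$, so $L/2\le\ell\le L$. Since $d\ge L^3$, the bounds of Theorems 2 and 3 agree up to constants. ∎

**Remark 3.** Theorem 2 applies to every class, including the hard class for noisy data. So there is a single class on which clean samples reduce the worst-case excess risk by a factor of at least $c\log(eN)$. Theorem 4 compares worst cases over classes, and it does not exclude a larger ratio for a particular easier class.

## VI. Conclusions and Future Directions

We have determined, up to constants and in high dimension, the minimax rates for agnostic learning of Gaussian denoisers from noisy and from clean samples. Both are $\sqrt d\log M/N$ up to logarithms, and their ratio is of order $\log N$.

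Three questions remain open. First, when $d<\log^3(eN)$ and $N\ge\log_2^2M$, our upper and lower bounds can differ by a factor of up to $C\log^2(eN)$. Second, the learner is explicit for a given prior, but Lemma 1 is not constructive. It would be useful to know which classes admit an efficient learner with the same rate. Third, Theorem 1 uses the analytic dependence of the Gaussian density on its variance, and the value of clean data may be different under other noise models.

## References

[1] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, 1981.

[2] A. Hyvärinen, "Estimation of non-normalized statistical models by score matching," *J. Mach. Learn. Res.*, 2005.

[3] M. Raphan and E. P. Simoncelli, "Least squares estimation without priors or supervision," *Neural Comput.*, 2011.

[4] S. Soltanayev and S. Y. Chun, "Training deep learning based denoisers without ground truth data," *NeurIPS*, 2018.

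[5] J. Tachella and M. Davies, "Self-supervised learning from noisy and incomplete data," arXiv:2601.03244, 2026.

[6] T. Klug, D. Atik, and R. Heckel, "Analyzing the sample complexity of self-supervised image reconstruction methods," *NeurIPS*, 2023.

[7] G. Daras, Y. Cherapanamjeri, and C. Daskalakis, "How much is a noisy image worth? Data scaling laws for ambient diffusion," *ICLR*, 2025.

[8] P. C. Bellec, "Optimal bounds for aggregation of affine estimators," *Ann. Statist.*, 2018.

[9] P. C. Bellec and C.-H. Zhang, "Second-order Stein: SURE for SURE and other applications in high-dimensional inference," *Ann. Statist.*, 2021.

[10] S. Ghosh, N. Ignatiadis, F. Koehler, and A. Lee, "Stein's unbiased risk estimate and Hyvärinen's score matching," preprint, 2025.

[11] K. Yakovlev, A. Markovich, and N. Puchkin, "Implicit score matching meets denoising score matching: improved rates of convergence and log-density Hessian estimation," arXiv:2512.24378.

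[12] W. Jiang and C.-H. Zhang, "General maximum likelihood empirical Bayes estimation of normal means," *Ann. Statist.*, 2009.

[13] S. Saha and A. Guntuboyina, "On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising," *Ann. Statist.*, 2020.

[14] Y. Polyanskiy and Y. Wu, "Sharp regret bounds for empirical Bayes and compound decision problems," arXiv:2109.03943, 2021.

[15] A. Juditsky, P. Rigollet, and A. B. Tsybakov, "Learning by mirror averaging," *Ann. Statist.*, 2008.

[16] S. Gupta, A. Parulekar, E. Price, and Z. Xun, "Improved sample complexity bounds for diffusion model training," *NeurIPS*, 2024.

[17] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[18] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, 1999.

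[19] V. Anantharam and F. Baccelli, "Capacity and error exponents of stationary point processes under random additive displacements," *Adv. Appl. Probab.*, 2015.

[20] A. Ingber, R. Zamir, and M. Feder, "Finite-dimensional infinite constellations," *IEEE Trans. Inf. Theory*, 2013.

[21] B. Efron, "Tweedie's formula and selection bias," *J. Amer. Statist. Assoc.*, 2011.

[22] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[23] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.

[24] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

## Appendix A: Proofs for Sections III and IV

### Proof of Lemma 1

Let $O=(V_1,\dots,V_N,Y)$. Write a learner as $\hat f(Y)=Y-\hat z(O)$, so that its risk is $r_P(\hat z)=\mathbb E_P|\hat z(O)-Z|^2$. This is convex in $\hat z$.

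Fix a finite set $\mathcal P'\subset\mathcal P$ and $\epsilon>0$. The vectors in $\mathbb R^{\mathcal P'}$ that dominate $(r_P(\hat z)-b(P))_{P\in\mathcal P'}$ for some $\hat z$ form a nonempty convex set. Suppose that this set misses $(-\infty,\rho+\epsilon)^{\mathcal P'}$. A separating hyperplane then gives a prior under which every learner with finite risks on $\mathcal P'$ has average excess at least $\rho+\epsilon$.

Excess risks on $\mathcal P'$ are bounded below. So after mixing in a small multiple of the uniform prior, the average excess of every such learner is still greater than $\rho$. The new prior $w$ has full support, so $\hat f_w$ has finite risks on $\mathcal P'$. This contradicts the hypothesis. Hence some learner has excess below $\rho+\epsilon$ on all of $\mathcal P'$.

Now fix $P_0\in\mathcal P$, and work in $L^2$ of the law of $O$ under $P_0$. Under every $P$, the vector $O$ has a positive Lebesgue density, so all these laws have the same null sets. The sets

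$$
\mathcal K_{P,\epsilon}=\{\hat z:r_P(\hat z)\le b(P)+\rho+\epsilon\}
$$

are convex. They are closed, by Fatou's lemma along an almost everywhere convergent subsequence, and hence weakly closed. The set $\mathcal K_{P_0,1}$ is bounded, and hence weakly compact. We have shown that every finite subfamily has a common point, so the whole family does. Any such point is the required learner. ∎

### Proof of Theorem 1

*Step 1: an identity for $D$.* Discard labels of probability zero, and let $\pi_j=\mathbb P(J=j)$. Let $p_j$ be the density of $Y$ given $J=j$, and define

$$
p=\sum_j\pi_jp_j,\qquad r(j,y)=p_j(y)/p(y),\qquad g=\log r .
$$

For $t\ge0$, let $\mu_t$ be the law of $(J,X+\sqrt tZ)$, and let $\nu_t$ be the product of its marginals. Then $r=d\mu_1/d\nu_1$, and

$$
I:=I(J;Y)=\nu_1(\Phi(r)),\qquad\Phi(r)=r\log r-r+1 .
$$

Inside expectations, functions of $(j,y)$ are evaluated at $(J,Y)$.

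For $x>0$ we have $\mathbb P(g<-x)\le e^{-x}$. Also $g\le\log(1/\pi_J)$ and $\mathbb P(\pi_J<e^{-x}/M)\le e^{-x}$. Hence $\mathbb Eg^2\le C\log^2M$. By Tweedie's formula,

$$
\nabla g=\mathbb E[Z\mid Y]-\mathbb E[Z\mid Y,J],
$$

so $\mathbb E|\nabla g|^2=D\le d$ and $\mathbb E\langle Z,\nabla g\rangle=-D$. These moment bounds justify Gaussian integration by parts conditionally on $(J,X)$. With $W=|Z|^2-d$, it gives

$$
D=-\mathbb E[Wg]. \tag{10}
$$

*Step 2: truncation.* Let $h$ be $g$ clipped to $[-1,1]$, and let $\bar h(y)=\sum_j\pi_jh(j,y)$. For all $r>0$,

$$
r|\log r-h|+|h-r+1|+(1+r)h^2\le C\Phi(r). \tag{11}
$$

Indeed, the left side is $O((r-1)^2)$ near $1$, bounded near $0$, and $O(r\log r)$ at infinity. The function $\Phi$ has exactly these orders and is positive for $r\ne1$.

Since $\sum_j\pi_j(r(j,y)-1)=0$, inequality (11) gives $\mathbb E|\bar h|\le\nu_1(|h-r+1|)\le CI$. It also gives $\mathbb E|g-h|\le CI$ and

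$$
(\mu_1+\nu_1)(h^2)\le CI. \tag{12}
$$

Thus $\xi=g-h+\bar h$ satisfies $\mathbb E|\xi|\le CI$ and $\mathbb E\xi^2\le C\log^2M$. By (F2), $\mathbb P(|W|>A)\le2e^{-4L}$. Splitting on this event and using Hölder's inequality,

$$
\mathbb E|W\xi|\le CAI+C\sqrt d\,e^{-L}\log M .
$$

Let $\Lambda_t=\varphi_t/\varphi$, and define

$$
F(t)=\mu_t(h)-\nu_t(h)=\mathbb E\big[(h-\bar h)\Lambda_t(Z)\big].
$$

The derivative of $\Lambda_t(Z)$ at $t=1$ is $W/2$. Therefore (10) gives

$$
D\le CA\,(I+e^{-L}\log M)+2|F'(1)|. \tag{13}
$$

*Step 3: proof of (5).* Let $v(j,x)=\mathbb E[Wh(j,x+Z)]$. Then $2F'(1)=\mu_0(v)-\nu_0(v)$, and $v(j,x)^2\le2d\,\mathbb E\,h(j,x+Z)^2$. Using (2), (12) and $H^2(\mu_0,\nu_0)\le I(J;X)$, we obtain

$$
|F'(1)|^2\le Cd\,I(J;X)\,I .
$$

Since $I\le I(J;X)$, inequality (5) follows from (13).

*Step 4: $F$ on a real interval.* Let $\delta=L/A$ and $\eta=I+e^{-L}$. Then

$$
\delta\le1/8,\qquad d\delta\le A,\qquad d\delta^2\le L/64 .
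$$

For $t\in[1,1+\delta]$, on the event $|W|\le A$,

$$
\log\Lambda_t(\sqrt tZ)=\tfrac d2(t-1-\log t)+\tfrac12(t-1)W\le A(t-1).
$$

Changing measure on this event, and using $h^2\le1$ on its complement, gives

$$
\mu_t(h^2)\le e^{A(t-1)}\mu_1(h^2)+2e^{-4L}.
$$

The same bound holds for $\nu_t$, which is the law of $(J,X'+\sqrt tZ)$ for an independent copy $X'$ of $X$. By data processing, $H^2(\mu_t,\nu_t)\le I$ for $t\ge1$. Now (2) and (12) yield

$$
|F(t)|\le C\eta\,e^{A(t-1)/2}\qquad(1\le t\le1+\delta). \tag{14}
$$

*Step 5: proof of (6).* The function $F$ extends analytically to $\operatorname{Re}t>0$. For $\operatorname{Re}t\ge1/2$,

$$
|F(t)|\le2\int|\varphi_t|=2\Big(\frac{|t|}{\operatorname{Re}t}\Big)^{d/2}\le2e^{d(\operatorname{Im}t)^2}.
$$

Set $\tilde F(\zeta)=e^{-L\zeta/2}F(1+\delta\zeta)$. Then $|\tilde F|\le2e^{9L/4}$ on the disc $|\zeta|\le4$. By (14), $|\tilde F|\le C\eta$ on $[0,1]$.

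Let $T$ be the Taylor polynomial of $\tilde F$ at $0$ of degree $k=\lceil3L\rceil$. Cauchy's estimates give

$$
\max_{[0,1]}|\tilde F-T|\le2e^{9L/4}\sum_{i>k}4^{-i}\le e^{-L}\le\eta .
$$

By (F3), $|\tilde F'(0)|=|T'(0)|\le CL^2\eta$. Since $\delta F'(1)=\tilde F'(0)+\frac L2F(1)$, we conclude that

$$
|F'(1)|\le CL^2\eta/\delta=CAL\eta .
$$

Substituting in (13) proves (6). ∎

## Appendix B: Proofs for Section V

### Proof of Lemma 2

For $R>0$ and $v\in\{0,1\}^K$, let

$$
P_v=\frac1K\sum_{i=1}^K\Big[Q_{v_i}(\cdot-2iRe_1)+(1-|Q_{v_i}|)\,\delta_{(2i+1)Re_1}\Big],\qquad p_v=P_v*\varphi .
$$

Take the $2^K\le M$ optimal denoisers $f_{P_v}$ as the class, repeating one if necessary. By (1), the excess risk under $P_v$ is $\mathbb E\int|\hat f-f_{P_v}|^2p_v$.

Let $v,v'$ differ only in coordinate $i$. For $x,x'\in[0,1/2]$ we have $|\sqrt{1-x}-\sqrt{1-x'}|\le|\sqrt x-\sqrt{x'}|$. By (F1), the two laws of a single training observation therefore have squared Hellinger distance at most

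$$
2H_\star^2(Q_0,Q_1)/K\le1/(2N).
$$

The two laws of the whole sample thus have common mass at least $1-1/\sqrt2>1/4$.

Fix a ball $B_0$ centered at the origin, and let $B_i=B_0+2iRe_1$. These balls are disjoint for large $R$. For any $f$, pointwise,

$$
p_v|f-f_{P_v}|^2+p_{v'}|f-f_{P_{v'}}|^2\ge\Gamma(p_v,p_{v'}).
$$

Averaging over $v$, every learner has worst-case excess risk at least

$$
\frac18\sum_{i=1}^K\ \min_{v,v'}\int_{B_i}\Gamma(p_v,p_{v'}),
$$

where the minimum is over pairs differing only in coordinate $i$.

The convolution of a finite measure with $\varphi$ vanishes at infinity, as does its gradient. So, as $R\to\infty$, the function $Kp_v(\cdot+2iRe_1)$ and its gradient converge uniformly on $B_0$ to $q_{v_i}$ and $\nabla q_{v_i}$. The last display tends to $\frac18\int_{B_0}\Gamma(q_0,q_1)$. Let $B_0$ increase to $\mathbb R^d$. ∎

### Proof of Lemma 3

Let $\mathcal C=[0,R]^d$, and define the random finite measures

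$$
Q_b=\lambda\beta_b\,\mathrm{Leb}|_{\mathcal C}+\sum_{z\in\Pi\cap\mathcal C}\alpha_b(\cdot-z).
$$

Fix $x\in(0,1)^d$. By stationarity, $(q_b(Rx),\nabla q_b(Rx))_{b=0,1}$ has the law of $(S_b,\nabla S_b)_{b=0,1}$ with the points and the background restricted to $\mathcal C-Rx$. These sets increase to $\mathbb R^d$ as $R\to\infty$. Since $\kappa_b$ and $\nabla\kappa_b$ are integrable, the restricted quantities converge almost surely to the unrestricted ones. Fatou's lemma gives

$$
\liminf_{R\to\infty}R^{-d}\,\mathbb E\,\Delta(Q_0,Q_1)\ge\lambda\Delta_0 .
$$

Dominated convergence, with majorant $S_0+S_1$, gives

$$
R^{-d}\,\mathbb E\int_{\mathcal C}(\sqrt{q_0}-\sqrt{q_1})^2\to\mathbb E(\sqrt{S_0}-\sqrt{S_1})^2,\qquad
R^{-d}\,\mathbb E\int_{\mathcal C}q_b\to\lambda(\beta_b+|\alpha_b|).
$$

The last limit equals $R^{-d}\,\mathbb E|Q_b|$, so the expected mass of $q_b$ outside $\mathcal C$ is $o(R^d)$. In the noisy case, it follows that $\mathbb EH^2_\star(Q_0,Q_1)\le\lambda R^d(h_0+o(1))$. In the clean case the same bound holds because $H^2(Q_0,Q_1)\le\lambda R^d(\sqrt{\beta_0}-\sqrt{\beta_1})^2$, by subadditivity.

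Let $T=2|Q_0|+2|Q_1|+4nH_\star^2(Q_0,Q_1)$. Then $\mathbb ET\le\lambda R^d(20+4nh_0+o(1))$. For large $R$, some realization therefore satisfies

$$
\frac{\Delta(Q_0,Q_1)}T\ge\frac{\Delta_0}{2(20+4nh_0)}.
$$

The measures $Q_0/T$ and $Q_1/T$ satisfy the hypotheses of Lemma 2, and the claim follows by homogeneity. ∎

### Proof of Lemma 4

(a) Let $B'=\{u<|z|^2\le u+2\}$. On $B'$ we have $\theta/e\le\varphi\le\theta$. By (F4), $-1/2\le(\log\psi)'\le0$ on $[d,\infty)$, so

$$
\int_{B'}\varphi=\int_u^{u+2}\psi\asymp\psi(u).
$$

Hence $\lambda\operatorname{vol}(B')\asymp\tau$. Moreover,

$$
\frac{\operatorname{vol}(B')}{\operatorname{vol}(B)}=1-\Big(\frac u{u+2}\Big)^{d/2}\ge1-e^{-1/4}.
$$

Thus $\lambda\operatorname{vol}(B)\le C$, and $\mathbb P(\Omega)=\lambda\operatorname{vol}(B')\,e^{-\lambda\operatorname{vol}(B)}\ge c\tau$.

(b) The sum of the gradients has mean zero because $\kappa$ is radial. By (F5) and (7), the two quantities are bounded by the following expression with $i=0$ and $i=1$, respectively:

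$$
a^2\lambda\int_{|z|^2>u}\varphi(z)^2e^{(|z|^2-u)/4}|z|^{2i}\,dz
=a^2\lambda\theta\int_u^\infty\psi(x)\,e^{-(x-u)/4}x^i\,dx .
$$

Since $\psi$ decreases on $[u,\infty)$ and $u\le2d$, this is at most $Ca^2\lambda\theta\psi(u)d^i=Ca^2\theta^2\tau d^i$. ∎
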